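# On the inverse problem of linear fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ratio of two unknown affine functions is maximised over a sequence of polytopes, and a learner must propose a solution of each program before being shown an optimal one. Suppose that the polytopes lie in the unit cube of $R^n$, that the coefficients and objective values have modulus at most 1, and that the denominator is at least $1/\kappa$. A deterministic polynomial-time learner is given whose total loss is $O(n^4\log^4(2n\kappa))$, however many programs are presented. It keeps a skew-symmetric matrix in place of an objective function, so its choices are allowed to be cyclic. Under the learning with errors assumption, such cycles are shown to be unavoidable: no polynomial-time learner that maximises an estimated objective function, of whatever form, has total loss $\mathrm{poly}(n,\kappa)\,T^{1-\varepsilon}$ on $T$ programs for a fixed $\varepsilon>0$. Without the limit on time, a learner of this kind has loss logarithmic in $T$.

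**Keywords.** Linear fractional programming; duality; inverse optimisation; revealed preference; computational complexity.

## 1. Introduction

This paper studies whether one can learn to solve linear fractional programs whose objective is unknown, by watching their optimal solutions. Seshan [19] gave a dual with the same objective as the primal and with linear constraints, and deduced linear conditions for optimality. The objective enters these conditions only through a skew-symmetric matrix of rank at most two, and it enters linearly. We show that dropping the condition on the rank makes efficient learning possible. We also show that, under standard hardness assumptions, no estimated objective function can take the place of this matrix.

For linear objectives the problem is well understood. Ahuja and Orlin [1] treated inverse linear programming by duality, and Bärmann *et al* [2] studied the sequential problem. Gollapudi *et al* [10] bounded the total loss, or regret, independently of the number of rounds. With a Euclidean normalisation, Cai *et al* [4] obtained regret $O(n)$ by an efficient learner that maximises an estimated linear objective. Sakaue [18] obtained the optimal order $\sqrt n$, and Gupta *et al* [11] reached it efficiently. Hiranandani *et al* [12] recover linear fractional objectives from comparisons, but there the learner chooses the questions.

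Ratios appear in utility theory in the work of Chew [5]. Fishburn [9] studied the larger class of preferences given by skew-symmetric bilinear forms, and the existence of maximal elements for these goes back to Kreweras [14]. Dudík *et al* [8] and Munos *et al* [15] use such elements in learning, one reason being that the preferences to be learnt may be intransitive. In this paper the preferences are transitive and free of noise, and it is the cost of computation that forces the learner to be intransitive.

Theorem 1 gives the learner, under the normalisation stated in the abstract. Theorem 2, the main result, assumes the hardness of learning with errors. It excludes comparable regret for every polynomial-time learner that maximises some ordering of the points, fixed before the feasible set is seen. Theorem 3 uses an assumption on random satisfiability instead, and needs only nonnegative coefficients and a constant $\kappa$.

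Pitt and Valiant [16] and Blum and Rivest [3] showed that enlarging a class of hypotheses can make learning easy. Their hardness results concern one particular form of hypothesis. Cohen, Schapire and Singer [6] showed that it is hard to find the ordering closest to a given, possibly cyclic, preference. Theorems 2 and 3 cover orderings of every form, on data that are exactly explained by a single ratio.

The last section shows that fitting a ratio to finitely many observations is complete for the existential theory of the reals.

## 2. Learning a linear fractional program

Consider, for $t=1,2,\dots$, the programs

$$\text{(P}_t)\qquad \text{Maximise } f(x)=\frac{N(x)}{D(x)}=\frac{c^\top x+\alpha}{d^\top x+\beta}\quad\text{subject to } A_tx\le b_t,\ x\ge0 .$$

The data $A_t,b_t$ are rational, and the feasible set $S_t$ is a nonempty subset of $[0,1]^n$. The coefficients of $N$ and $D$ are the same for all $t$ and have modulus at most 1. Assume that, for some $\kappa\ge1$,

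$$D(x)\ge 1/\kappa,\qquad |f(x)|\le1\qquad\text{for every feasible } x. \tag{1}$$

Such a sequence is called an *instance of condition* $\kappa$.

In round $t$ the learner receives $(A_t,b_t)$ and answers with a point $x_t\in S_t$. It is then shown a rational optimal solution $x_t^*$. It never sees a value of $f$. The *loss* and the *regret* are

$$\ell_t=f(x_t^*)-f(x_t),\qquad R_T=\ell_1+\dots+\ell_T .$$

The learner runs in *polynomial time* if each answer is computed in time polynomial in the total bit length of the data received so far.

Write $\hat x=(x,1)$, $\hat c=(c,\alpha)$, $\hat d=(d,\beta)$ and $W^*=\hat c\hat d^\top-\hat d\hat c^\top$. Then

$$\hat y^\top W^*\hat x=D(x)D(y)\,\big(f(y)-f(x)\big). \tag{2}$$

For any skew-symmetric matrix $W$ of order $n+1$, consider the following linear system in $(x,v)$:

$$Ax\le b,\quad x\ge0,\quad v\ge0,\qquad W\hat x\le\begin{pmatrix}A^\top v\\-b^\top v\end{pmatrix}. \tag{3}$$

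For $W=W^*$ these are the optimality conditions of [19, Remark 3].

**Lemma 1.** *Let $S=\{x: Ax\le b,\ x\ge0\}$ be nonempty and bounded. Then (3) is solvable. A point $x\in S$ is part of a solution if and only if $\hat y^\top W\hat x\le0$ for all $y\in S$.*

*Proof.* The second statement is the duality theorem for the linear program $\max_{y\in S}\hat y^\top W\hat x$. For the first, let $y_1,\dots,y_p$ be the vertices of $S$. The matrix game $(\hat y_i^\top W\hat y_j)$ is skew-symmetric and so has value 0. Take for $x$ the mean of an optimal mixed strategy of the minimising player. ∎

Put $m=n(n+1)/2$, and identify $W$ with the vector $w\in R^m$ of its entries above the diagonal. Let $y\wedge x\in R^m$ have entries $\hat y_i\hat x_j-\hat y_j\hat x_i$ for $i<j$, so that $\hat y^\top W\hat x=\langle w,y\wedge x\rangle$. Norms are Euclidean. By Lagrange's identity, $|w^*|\le n+1$, and $|y\wedge x|\le n+1$ for $x,y$ in the cube.

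Define the learner (L) as follows. Put $\tau=1/(320m)$, $w_1=0$ and $H_1=I$, the identity of order $m$. In round $t$:

1. Solve (3) for $A_t,b_t,w_t$, and answer with the resulting point $x_t$.
2. If $x_t^*=x_t$, leave $w$ and $H$ unchanged and end the round. Otherwise multiply $x_t^*\wedge x_t$ by a power of 2 to obtain $u_t$ with $1/4<|u_t|\le1/2$.
3. Round $u_t$ to a vector $g_t$ with $O(t+\log n)$ binary digits in each entry, such that $|g_t-u_t|\le8^{-t}$.
4. Let $\sigma_t=(g_t^\top H_t^{-1}g_t)^{1/2}$, and let $k=k_t$ be the integer with $2^{-k}<\sigma_t\le2^{1-k}$. Put

$$H_{t+1}=H_t+\frac{\tau4^k}{k^2}\,g_tg_t^\top,\qquad w_{t+1}=w_t+\frac{\tau2^{k+1}}{k^2}\,H_{t+1}^{-1}g_t .$$

Since $H_t\succeq I$ and $1/8\le|g_t|\le1$, we have $k_t\ge1$. The learner does not use $\kappa$.

The update is modelled on the self-normalised variable-metric rule of Cai *et al* [4]. Inserting a regret bound for linear objectives into (2) would cost a factor $\kappa^2$. The weights $k^{-2}$ are introduced here to control losses of all sizes at once, which reduces that factor to a power of $\log\kappa$.

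**Theorem 1 (Bounded regret).** *The learner* (L) *is deterministic and runs in polynomial time. Put $\Lambda=32\kappa^2(n+1)^2$. On every instance of condition $\kappa$, and for every $0<\varepsilon\le2$, the number of rounds with $\ell_t\ge\varepsilon$ is at most*

$$6400\,m^2\log_2^4(\Lambda/\varepsilon).$$

*Moreover $R_T=O(n^4\log^4(2n\kappa))$, uniformly in $T$.*

*Proof.* Rounds with $x_t^*=x_t$ have no loss and are omitted from all sums. Write $\mu=\tau4^k/k^2$ and $\nu=\tau2^{k+1}/k^2$.

Since $\mu\sigma_t^2\le4\tau\le1$, we have $H_{t+1}\preceq2H_t$. Thus $\sigma_t^2\ge2^{1-t}/64$, which gives

$$\sigma_t\ge2^{-t-2}\ge8^{-t},\qquad k_t\le t+3. \tag{4}$$

Each $H_t$ is therefore a sum of at most $t$ rational matrices of size polynomial in $n$ and $t$. Consequently each $w_t$ is a sum of at most $t$ rational vectors of polynomial size. Step 1 is a linear program, and $k_t$ is found from the rational number $\sigma_t^2$. So (L) runs in polynomial time.

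We next bound the sum of the $k_t^{-4}$. Let

$$\phi(h)=\frac1{1+\ln h}\quad(h\ge1),\qquad \chi(y)=\frac{y}{(1-\ln y)^2}\quad(0<y\le1),\qquad\chi(0)=0 .$$

Then $\phi'(h)=-\chi(1/h)$. The function $\chi$ is increasing and convex, because $\chi'(y)=(1-\ln y)^{-2}+2(1-\ln y)^{-3}$.

Put $H(\theta)=H_t+\theta\mu g_tg_t^\top$ for $0\le\theta\le1$. Apply Jensen's inequality in an eigenbasis of $H(\theta)$, using $|g_t|\le1$ and $\chi(0)=0$. This gives

$$-\frac{d}{d\theta}\operatorname{tr}\phi(H(\theta))=\mu\,g_t^\top\chi(H(\theta)^{-1})g_t\ \ge\ \mu\,\chi\big(g_t^\top H(\theta)^{-1}g_t\big).$$

The last argument equals $\sigma_t^2/(1+\theta\mu\sigma_t^2)$, which exceeds $4^{-k}/2$. Since $(1+(2k+1)\ln2)^2\le10k^2$, the right side is at least $\tau/(20k^4)$. The trace starts at $m$ and stays positive. Hence

$$\sum_t k_t^{-4}\le 20m/\tau=6400\,m^2. \tag{5}$$

Now put $\bar w=w^*/(n+1)$, $e_t=\bar w-w_t$ and $\Phi_t=e_t^\top H_te_t$. We prove by induction that $\Phi_t\le4$. We have $\Phi_1\le1$. Suppose that the bound holds up to round $t$, and let $r=\langle e_t,g_t\rangle$.

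Lemma 1 gives $\langle w_t,u_t\rangle\le0$, and (2) gives $\langle\bar w,u_t\rangle\ge0$. Also $|e_t|\le2$. By the Cauchy–Schwarz inequality,

$$r\ \ge\ \langle\bar w,u_t\rangle-2\cdot8^{-t}\ \ge\ -2\cdot8^{-t},\qquad |r|\le2\sigma_t. \tag{6}$$

In particular $\mu|r|\le2\nu$. Expanding $\Phi_{t+1}$ and using (4) and (6),

$$
\begin{aligned}
\Phi_{t+1}-\Phi_t&=\mu r^2-2\nu r+\nu^2g_t^\top H_{t+1}^{-1}g_t\\
&\le2\nu(|r|-r)+\nu^2\sigma_t^2\\
&\le 8\nu\,8^{-t}+16\tau^2k_t^{-4}\ \le\ 4^{-t}+16\tau^2k_t^{-4}.
\end{aligned}
$$

Summing and using (5), we get $\Phi_{t+1}\le1+1/3+320\tau m<4$. This completes the induction.

From (4) and (6), $\langle\bar w,u_t\rangle\le4\sigma_t\le8\cdot2^{-k_t}$. The vector $x_t^*\wedge x_t$ is $u_t$ multiplied by a positive number smaller than $4(n+1)$. So (1) and (2) give

$$\ell_t\ \le\ \kappa^2\langle w^*,x_t^*\wedge x_t\rangle\ \le\ \Lambda2^{-k_t}. \tag{7}$$

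If $\ell_t\ge\varepsilon$, then $k_t\le\log_2(\Lambda/\varepsilon)$, and (5) gives the stated count. In the same way, for $\Gamma\ge2$,

$$\sum_t\min(1,\Gamma2^{-k_t})\le6400\,m^2\int_0^1\log_2^4(\Gamma/\theta)\,d\theta=O(n^4\log^4\Gamma). \tag{8}$$

Since $\ell_t\le2$, the bound on $R_T$ follows from (7) and (8). ∎

**Corollary 1.** *Suppose in addition that every non-optimal vertex of every $S_t$ has loss at least $\varepsilon$, where $0<\varepsilon\le1$. Then a randomised polynomial-time learner gives an exactly optimal solution in all but an expected $O(n^4\log^4(2n\kappa/\varepsilon))$ rounds.*

*Proof.* Run (L), write $x_t$ as a convex combination of vertices, and answer with a vertex $y$ drawn with these weights. The function $y\mapsto\langle w^*,x_t^*\wedge y\rangle$ is affine and nonnegative on $S_t$. By (2) and (7), the expected loss is at most $\Lambda2^{-k_t}$, and it is zero if $x_t^*=x_t$. Apply Markov's inequality and then (8) with $\Gamma=\Lambda/\varepsilon$. ∎

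## 3. Learners that maximise an objective

The usual method of inverse optimisation estimates an objective and then maximises it. The following definition puts no restriction on the form of the estimate.

A learner is *ordinal* if, for each history arising from an instance and each value of its random bits, there is a linear order of $R^n$ such that its answer to the next feasible set $S$ is the greatest point of $S$. The order may change from round to round and need not be computable, but it must not depend on $S$.

A learner that maximises a function $U_t$ chosen before $S_t$ is seen, with ties broken by a fixed order, is ordinal. The function may be a ratio, a polynomial, a neural network or a random draw from a posterior distribution. The proofs use only that the answers within one round satisfy the strong axiom of revealed preference [13]. The learner may be told $\kappa$ and $T$ in advance.

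We use either of two assumptions.

**(H1) Learning with errors.** There are a polynomially bounded, efficiently computable modulus $q=q(r)\ge5$ and an integer error distribution with $\Pr(|e|\ge q/4)=r^{-\omega(1)}$ for which the following holds. Let $s\in Z_q^r$ be a uniform secret. No randomised polynomial-time algorithm distinguishes, with advantage $1/2$ for all large $r$, polynomially many independent samples $(a,\ a^\top s+e \bmod q)$, with $a$ uniform, from uniform samples of $Z_q^r\times Z_q$.

Regev [17] proved that (H1) holds unless the length of a shortest vector of every lattice can be approximated within a polynomial factor in quantum polynomial time.

**(H2) Random satisfiability.** For every positive integer $C$ there is a $K$ for which no randomised polynomial-time algorithm does the following on $K$-CNF formulas with $r$ variables and $r^C$ clauses, for all large $r$: it accepts each satisfiable formula with probability at least $3/4$, and it rejects a uniformly random formula with probability $1-o(1)$.

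This assumption is due to Daniely and Shalev-Shwartz [7]. We follow their general plan of turning a learner into a test for randomness.

The idea of the construction is to place points in a cycle along which $f$ increases at every step but one. Any ordering must go down somewhere on the cycle, so a successful ordinal learner has to put its descent at a step that is rarely presented. We arrange that the steps presented cannot be told from uniformly random ones.

Let $\Delta=\{x\in R^n:x\ge0,\ \sum x_i\le1\}$. A *ring* is a list $z_0,\dots,z_{L-1}$ of rational points of $\Delta$, with indices taken modulo $L$. Fix rationals $0<\gamma,\delta\le1$, and put

$$\rho=\gamma\delta/24,\qquad\eta=\gamma^2\delta^2/128,$$

$$B_j=(1-\rho)z_j+\rho\Delta,\qquad Q_j=\operatorname{conv}\big(B_j\cup\{z_{j+1}\}\big).$$

The polytope $Q_j\subset\Delta$ has full dimension and is the convex hull of $n+2$ points. Its facet inequalities can therefore be listed in polynomial time.

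An answer $y\in Q_j$ is a *hit* if $y\in B_{j+1}$, and a *miss* otherwise. A ratio $f$ with coefficients of modulus at most 1 *fits* the ring if $D(z_j)\ge\delta$ and $|f(z_j)|\le1/2$ for all $j$. Step $j$ *ascends* if $f(z_{j+1})\ge f(z_j)+\gamma$.

**Lemma 2.** *If $f$ fits the ring, then (1) holds on every $Q_i$ with $\kappa=2/\delta$. If also step $j$ ascends, then:*

(a) *$z_{j+1}$ is the only optimal point of $Q_j$, and every miss on $Q_j$ has loss at least $\eta$;*

(b) *answers that are greatest points for one linear order cannot be hits on all of $Q_0,\dots,Q_{L-1}$.*

*Proof.* We have $|N|,|D|\le2$ on $\Delta$. For $y=(1-\rho)z_i+\rho x$ with $x\in\Delta$, it follows that $D(y)\ge\delta-3\rho\ge\delta/2$ and

$$|f(y)-f(z_i)|=\frac{\rho\,|N(x)-f(z_i)D(x)|}{D(y)}\le\frac{6\rho}{\delta}=\frac\gamma4. \tag{9}$$

At a convex combination of points where $D>0$, the value of $f$ is a weighted mean of its values at those points. This proves (1) on $Q_i$.

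Write $y\in Q_j$ as $(1-\theta)z_{j+1}+\theta y'$ with $y'\in B_j$. By (9),

$$f(z_{j+1})-f(y)=\frac{\theta D(y')}{D(y)}\big(f(z_{j+1})-f(y')\big)\ge\frac{3\theta\gamma\delta}{16}.$$

If $\theta\le\rho$, then $y\in B_{j+1}$. So a miss has $\theta>\rho$ and loses at least $3\rho\gamma\delta/16=\eta$. This proves (a).

Suppose that the answers $y_i$ to the sets $Q_i$ are all hits. Then $y_i\in B_{i+1}\subset Q_{i+1}$, so $y_{i+1}$ is at least as great as $y_i$ in the order. Going round the ring, all the $y_i$ coincide. Their common value lies in $B_j\cap B_{j+1}$, which is empty by (9). This proves (b). ∎

**Lemma 3.** *Each polynomial-time ordinal learner yields a randomised polynomial-time test with the following properties. Its input consists of $\gamma$, $\delta$, a sequence of $T$ rings of length $L$, and an index $j_t$ for the $t$-th ring.*

(a) *Suppose that one ratio fits all the rings and that every step $j_t$ ascends. Then the test rejects with probability at most $2L\,E[R_T]/(\eta T)$, where $R_T$ is the regret on the instance $S_t=Q_{j_t}$.*

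(b) *Suppose that each $j_t$ is uniform, and independent of its ring and of all earlier rings and indices. Then the test accepts with probability at most $e^{-T/(8L)}$.*

*Proof.* Draw the learner's random bits once. In round $t$, run the learner from the current history on each of the $L$ sets $Q_i$ of the $t$-th ring. Let $J_t$ be the set of indices on which it misses. A failure to give a feasible answer within the time bound counts as a miss.

Mark the round if $j_t\in J_t$ or $J_t$ is empty. Then add $Q_{j_t}$ to the history, with $z_{j_t+1}$ as its optimal solution. Reject if at least $T/(2L)$ rounds are marked.

In case (a) the history comes from an instance, so Lemma 2(b) shows that $J_t$ is never empty. Every marked round then has loss at least $\eta$, and Markov's inequality applies.

In case (b), $J_t$ is determined by the past, the random bits and the $t$-th ring. So each round is marked with conditional probability at least $1/L$. The number of marked rounds stochastically dominates a binomial variable with parameters $T$ and $1/L$, and Chernoff's bound applies. ∎

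**Theorem 2 (Necessity of cycles).** *Assume* (H1). *There are no polynomial-time ordinal learner and constant $C\ge1$ such that*

$$E[R_T]\le(n\kappa)^C\,T^{1-1/C} \tag{10}$$

*for all $n\ge2$, all $\kappa$ and $T$, and all instances of condition $\kappa$. This remains true if (10) is required only for feasible sets drawn independently from one distribution.*

*Proof.* Represent $Z_q$ by $\{0,\dots,q-1\}$. Put $L=rq^2$ and $n=(r+2)^2$, and regard points of $R^n$ as square matrices of order $r+2$. To $a\in Z_q^r$ attach the ring

$$z_j=\frac{y_jy_j^\top}{nL^2},\qquad y_j=(a,j,1),\qquad 0\le j<L .$$

Its points lie in $\Delta$, and it does not depend on the secret.

For a secret $s$, let $\xi=(2s,-2,1)$ and $\zeta=(0,\dots,0,1)$. Define the linear functions

$$N(X)=\frac{\xi^\top X\zeta}{8q^2},\qquad D(X)=\frac{\xi^\top X\xi}{4q^2}.$$

Their coefficients have modulus at most 1. Let $\pi=a^\top s$, computed in the integers, so that $0\le\pi\le L-2$. The number $h_j=\xi^\top y_j=2(\pi-j)+1$ is odd, and $|h_j|<2L$. We have

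$$D(z_j)=\frac{h_j^2}{4q^2nL^2},\qquad f(z_j)=\frac1{2h_j}. \tag{11}$$

Thus the same $f$ fits the ring of every $a$, with $\delta=1/(4q^2nL^2)$.

Take $\gamma=1/(4L^2)$. If $j\le L-2$ and $j\ne\pi$, then $h_j$ and $h_{j+1}=h_j-2$ have the same sign, and

$$f(z_{j+1})-f(z_j)=\frac1{h_jh_{j+1}}\ge\gamma .$$

Step $L-1$ ascends too, since $f(z_{L-1})<0$ and $f(z_0)\ge1/(4L)$. So every step other than $\pi$ ascends.

Given a sample $(a,b)$, form the ring of $a$. Choose $j$ uniformly among the integers in $[0,L)$ with

$$j\equiv b+\lfloor q/2\rfloor\pmod q .$$

If the sample is uniform, then $j$ is uniform and independent of $a$, because $q$ divides $L$. If $b\equiv a^\top s+e$ with $|e|<q/4$, then $j-\pi\equiv e+\lfloor q/2\rfloor\not\equiv0$, and so step $j$ ascends.

Suppose now that (10) holds. The numbers $n$, $L$, $\kappa=2/\delta$ and $1/\eta$ are polynomially bounded in $r$. We can therefore choose a polynomially bounded $T\ge24L$ for which the right side of (10) is at most $\eta T/(20L)$. Apply the test of Lemma 3 to $T$ samples.

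Uniform samples are accepted with probability at most $e^{-3}$. For samples with a secret, all errors satisfy $|e|<q/4$ with probability $1-o(1)$. Conditional on this event and on $s$, the feasible sets are independent and identically distributed, and they form an instance of condition $\kappa$. These samples are thus accepted with probability at least $9/10-o(1)$. This contradicts (H1). ∎

The denominator just constructed is positive on the feasible sets, but it has coefficients of both signs. In [19] the denominator is positive on the whole nonnegative orthant. The next theorem covers that case and gives a constant loss per round.

**Theorem 3 (Nonnegative coefficients).** *Assume* (H2). *For every positive integer $C$ there are constants $\kappa$ and $\theta>0$ with the following property. For every polynomial-time ordinal learner and infinitely many $n$, there is an instance of condition $\kappa$ with $c,d\ge0$, $\alpha=0$, $\beta>0$ and $n^C\le T\le n^{C+1}$, on which $E[R_T]\ge\theta T$.*

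*Proof.* Take $K$ from (H2) for the exponent $C+1$. Put $T=r^{C+1}$, $L=2^K$ and $M=8L$.

A clause consists of variables $i_1,\dots,i_K$ and the one pattern of values that it forbids. Read this pattern as the binary digits $j(1),\dots,j(K)$, most significant first, of an integer $j\in[0,L)$. For an assignment $s\in\{0,1\}^r$, let $\pi$ be the integer with digits $s_{i_1},\dots,s_{i_K}$. The clause is satisfied exactly when $j\ne\pi$.

Introduce a *slot* $(i,b)$ for each variable $i$ and bit $b$, and one further slot $*$. Each slot has two coordinates, so $n=4r+2$. To place *mass* $\mu$ with *value* $\lambda\in[0,1]$ in a slot is to set its coordinates to $\mu\lambda$ and $\mu(1-\lambda)$. The point $z_j$ of the ring of $(i_1,\dots,i_K)$ has

- mass $M^{-k}$ with value $\big(j+L(1-j(k))\big)/(2L)$ in the slot $(i_k,j(k))$, for $k=1,\dots,K$;
- mass $M^{-K-1}$ with value $(j+L)/(2L)$ in the slot $*$.

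Its other coordinates are zero. The ring lies in $\Delta$ and does not depend on $s$.

Call $(i,b)$ *active* if $s_i\ne b$, and call $*$ active always. On the two coordinates of an active slot put $d=(1,1)$ and $c=(1/2,0)$. Elsewhere put $c=d=0$. Let $\alpha=0$ and $\beta=M^{-K-2}$.

Then $2f(z_j)$ is the mean of the values in the active slots, weighted by mass, with an additional mass $\beta$ of value 0. So $f$ fits every ring, with $\delta=M^{-K-1}$.

The masses decrease geometrically, as in the familiar rational approximation of decision lists. The heaviest active slot therefore carries all but at most $1/M$ of the weight. It corresponds to the first digit in which $j$ and $\pi$ differ, or is $*$ if $j=\pi$. Its value is

$$\lambda_j=\begin{cases}(j+L)/(2L)&\text{if } j\le\pi,\\ j/(2L)&\text{if } j>\pi .\end{cases}$$

Thus $|2f(z_j)-\lambda_j|\le1/(8L)$. For every $j\ne\pi$, with indices modulo $L$, we have $\lambda_{j+1}-\lambda_j=1/(2L)$. Hence every step other than $\pi$ ascends, with $\gamma=1/(8L)$.

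Put $\kappa=2/\delta$ and $\theta=\eta/(20L)$; these depend only on $K$. Given a formula with $T$ clauses, apply Lemma 3 to their rings, with the forbidden patterns as indices. A random formula is rejected with probability $1-o(1)$. If the theorem failed for the learner, then for all large $r$ every satisfiable formula would be accepted with probability at least $9/10$. This contradicts (H2). ∎

## 4. Some remarks

**Remark 1.** The obstruction is one of computation, since an ordinal learner that knows $\kappa$ and has unlimited time attains $R_T=O(n\log(2n\kappa T))$. The proof is by multiplicative weights.

For a coefficient vector $p\in[-1,1]^{2n+2}$, let $f_p$ be $N_p/\max(D_p,1/\kappa)$, truncated to $[-1,1]$. Let $\mu_1$ be the uniform probability measure on these vectors. In round $t$ answer with the lexicographically greatest maximiser of $U_t=\int f_p\,d\mu_t$, and put

$$d\mu_{t+1}=\Big(1+\tfrac14\big(f_p(x_t^*)-f_p(x_t)\big)\Big)\,d\mu_t .$$

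The total mass never increases, since $U_t(x_t^*)\le U_t(x_t)$.

Let $\varepsilon=1/(4\kappa(n+1)T)$. If every entry of $p$ is within $\varepsilon$ of the true coefficient, then $|f_p-f|\le1/(2T)$ on the feasible sets. For such $p$ the factor in round $t$ is at least

$$(1+\ell_t/4)\Big(1-\frac1{4T}\Big)\ge e^{\ell_t/5}\Big(1-\frac1{4T}\Big).$$

These $p$ have initial mass at least $(\varepsilon/2)^{2n+2}$. Hence $\tfrac34(\varepsilon/2)^{2n+2}e^{R_T/5}\le1$, which gives the bound.

**Remark 2.** Theorems 1–3 also hold when each feasible set consists of two points, so that the data are pairwise comparisons. In (L), skew-symmetry ensures that one of the two points satisfies the inequalities of Lemma 1. In §3, take $B_j=\{z_j\}$ and $Q_j=\{z_j,z_{j+1}\}$. A miss on an ascending step then loses at least $\gamma\ge\eta$, and the rest is unchanged.

In the terminology of [15], comparisons generated by a ratio can thus be learnt in polynomial time by a preference model. Under (H1), no polynomial-time learner using a reward model achieves (10).

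**Remark 3.** The exponent 4 of $n$ in Theorem 1 is not claimed to be optimal. That theorem also requires the observed solutions to be exactly optimal. Observations with errors are not treated here.

## 5. Numerical example

On the triangle with vertices $e_1,e_2,e_3$ in $R^3$, consider the ratios

$$f_1=\frac{4x_2+2x_3}{x_1+4x_2+x_3},\qquad f_2=\frac{2x_1+4x_3}{x_1+x_2+4x_3},$$

which we leave unnormalised. Their values at the vertices are $(0,1,2)$ and $(2,0,1)$. Both explain the observation that $e_3$ is optimal on the edge $[e_2,e_3]$.

Since (3) is linear in $(W,v)$, the mean of their two matrices explains it too. With its zero last row and column omitted, the mean is

$$W=\begin{pmatrix}0&-1&1\\1&0&-4\\-1&4&0\end{pmatrix}.$$

For this matrix, (3) selects $e_2$ from $[e_1,e_2]$, $e_3$ from $[e_2,e_3]$, and $e_1$ from $[e_3,e_1]$. No linear order gives these three answers. Nevertheless (3) is solvable on the whole triangle, as Lemma 1 requires, with $x=(2/3,1/6,1/6)$.

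To illustrate (11), take $L=4$ and $\pi=1$. The values of $f$ round the ring are $1/6,\ 1/2,\ -1/2,\ -1/6$. Steps 0, 2 and 3 ascend, and step 1 is the only descent.

## 6. A note on fitting a ratio to the observations

By Lemma 1, the skew-symmetric matrices that explain finitely many observations form a polyhedral cone. For ratios the corresponding question is as hard as solving general systems of real polynomial equations. Let $\Sigma=\{x\ge0:\sum x_i=1\}$.

**Theorem 4.** *Let finitely many rational segments in $\Sigma$ be given, with a rational point on each. The problem of deciding whether some ratio, nonconstant on $\Sigma$ and with denominator positive on $\Sigma$, makes each point optimal on its segment is complete for the existential theory of the reals. In particular it is NP-hard.*

*Proof.* On $\Sigma$ the ratio can be written as $c^\top x/d^\top x$ with $d>0$. By (2), the requirements are polynomial conditions on $(c,d)$. This proves membership.

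Solvability of systems of real equations of the forms $x=1$, $x+y=z$ and $xy=z$ is complete for the theory. Write each unknown as a difference of two positive ones, move negative terms across, and introduce unknowns for the intermediate sums and products. It is then enough to treat equations $\lambda_i+\lambda_j=\lambda_k$ and $\lambda_i\lambda_j=\lambda_k$ in positive numbers $\lambda_0=1,\lambda_1,\dots,\lambda_r$.

Let $u_0,\dots,u_r,v_0,\dots,v_r$ be the unit vectors of $R^{2r+2}$. For nonzero $y,y'\ge0$, scale both into $\Sigma$, and let $y\sim y'$ denote the observation that the midpoint of the resulting segment is optimal. This holds exactly when $f(y)=f(y')$.

Impose $u_i\sim u_0$ and $v_i\sim v_0$ for all $i$. Then $f$ is nonconstant exactly when $f(u_0)\ne f(v_0)$. In that case, let $u$ and $v$ be nonzero nonnegative combinations of the $u_i$ and of the $v_i$ respectively. The value $f(u+v)$ is a fixed strictly monotone function of $d^\top v/d^\top u$.

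Impose also $u_i+v_i\sim u_0+v_0$. This allows us to define

$$\lambda_i=\frac{d^\top u_i}{d^\top u_0}=\frac{d^\top v_i}{d^\top v_0}.$$

Now $u_0+v_i+v_j\sim u_0+v_k$ expresses $\lambda_i+\lambda_j=\lambda_k$, and $u_0+v_j\sim u_i+v_k$ expresses $\lambda_i\lambda_j=\lambda_k$. Impose one such observation for each equation. A ratio explaining all the observations then gives a positive solution.

Conversely, from a positive solution we obtain such a ratio by taking $d^\top u_i=d^\top v_i=c^\top v_i=\lambda_i$ and $c^\top u_i=0$. ∎
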